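# Variance-Aware Linearization as an Oracle-Efficient Approach to Online Influence Maximization with Node-Level Feedback

Claude

*Autonomous unpublished manuscript*

In online influence maximization with node-level feedback, a learner sees when each node is activated but not which edge activated it. The known $\tilde O(\sqrt T)$-regret algorithms need a *pair oracle*, which optimizes jointly over seed sets and a confidence region of edge weights. With a *standard oracle*, which handles one weight vector, the known rate is $T^{2/3}$. Whether $\sqrt T$ is attainable with a standard oracle has been left open. We show that it is, for every approximation ratio and with no assumption on the weights. Our algorithm has regret $\tilde O(n^{7/2}\sqrt T)$ on $n$ nodes under both the independent cascade and the linear threshold model. It runs in polynomial time outside the oracle, and its number of oracle calls is polylogarithmic in $T$.

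## 1 Introduction

Influence maximization asks for a small set of seed nodes that starts a large cascade in a network [2]. In the online problem (OIM), the edge weights are unknown and must be learned from the cascades. If the outcome of every activation attempt is visible, one can pass an upper confidence bound for each edge to any offline algorithm [3, 5].

Often only the activation times of nodes are visible [6]. Edges whose tails become active together are then confounded, and their individual confidence intervals need not shrink. Li et al. [7] obtain $\tilde O(\sqrt T)$ regret for the linear threshold (LT) model, and Zhang et al. [8] do so for the independent cascade (IC) model. Both assume a pair oracle, which is hard to implement. The conference version of [8] claimed that a standard oracle suffices. The corrected version withdraws the claim and poses it as an open problem:

> *Can a standard offline oracle give $\tilde O(\sqrt T)$ regret under node-level feedback?*

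Chapter 3 of the thesis of Wang [1] measures model error by a variance-sensitive divergence, so that the value of a long random trajectory is controlled without paying for its length. We treat a cascade as the trajectory and prove a bound of a similar kind. After $O(\sqrt T)$ exploratory rounds, the error of *linearizing* the spread is bounded by such a divergence. So is the error of *repairing* an invalid optimistic weight vector for the oracle. Both are of order $T^{-1/2}$. Our contributions are as follows.

- **A standard oracle suffices.** We give one algorithm, ProLin, with $\tilde O(\sqrt T)$ regret for IC and LT. It treats the oracle as a black box and does not know its approximation ratio.
- **No assumption on the weights.** The IC bound of [8] is proportional to $1/\gamma$, where $\gamma$ lower bounds the probability that a node resists all its in-neighbors. This can be exponentially small or zero. Our bound has no such factor.
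- **Little feedback is needed for IC.** After the exploratory rounds, ProLin uses only the size of each cascade. The result extends to any bounded reward of independent Bernoulli variables that can be probed, without monotonicity or submodularity.

| Algorithm | Feedback | Model | Oracle | Regret |
|---|---|---|---|---|
| Wang and Chen [5] | edge | IC | standard | $\tilde O(nm\sqrt T)$ |
| Li et al. [7] | node | LT | pair | $\tilde O(n^{9/2}\sqrt T)$ |
| Zhang et al. [8] | node | IC | pair | $\tilde O(n^{7/2}\sqrt T/\gamma)$ |
| Explore-then-commit [7] | node | IC, LT | standard | $\tilde O(\mathrm{poly}(n)T^{2/3})$ |
| **ProLin** | node | IC | **standard** | $\tilde O(n^{3/2}\max\{m,n\}\sqrt T)$ |
| **ProLin** | node | LT | **standard** | $\tilde O(n^{7/2}\sqrt T)$ |

*Table 1. Regret on $n$ nodes and $m$ edges. The pair-oracle rows are the worst-case forms tabulated in [8].*

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $\mathbf 1$ is the all-ones vector. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms. For a signed measure, $\|\cdot\|_1$ is the total absolute mass.

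## 2 Literature Review

**Online influence maximization.** Edge-level feedback is studied in [3, 4, 5]. Liu et al. [9] use variance-aware confidence intervals for semi-bandits with triggered arms. Hu and Ghuge [10] give near-optimal bounds for monotone stochastic optimization with semi-bandit feedback. These works observe each triggered variable separately. Under node-level feedback, both [7] and [8] explore with single seeds, as we do.

**Variance-sensitive model-based learning.** The mean-to-variance inequality used in [1, Chapter 3] is due to K. Wang et al. [11]. Our Lemma A.1 is a next-order counterpart for product measures, proved with Hoeffding's orthogonal decomposition [19]. Like [1, Chapter 7], we combine exploratory queries and rewards in one regression.

**Linearization and optimism.** Liu and Wang [12] linearize a parametric model after $\sqrt T$ exploratory rounds and then optimize jointly over actions and parameters. Searching finitely many extreme directions comes from [13], Gaussian perturbation from [14], and taking the best of several samples from [15]. Determinant doubling comes from [16]. These tools do not keep the perturbed parameter in the domain of an oracle. For adversarial linear bandits with approximation oracles, [17, 18] obtain $T^{2/3}$ regret.

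## 3 Problem Setup

**Diffusion.** Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes and $m\ge1$ edges. Let $E_v$ be the set of edges entering $v$. We use the live-edge form of the two models, which gives the same law for the whole cascade [2].

- **IC.** A weight vector $\theta$ is *valid* if $\theta\in[0,1]^E$. Edge $e$ is live if $Z_e=1$, where the $Z_e\sim\mathrm{Bernoulli}(\theta_e)$ are independent.
- **LT.** A weight vector is *valid* if $\theta\ge0$ and $\sum_{e\in E_v}\theta_e\le1$ for all $v$. Each node independently picks $Z_v\in E_v\cup\{\varnothing\}$, with $\mathbb P(Z_v=e)=\theta_e$. The picked edges are live.

Given a seed set $S$, a node is activated at step $\tau$ if its distance from $S$ along live edges is $\tau$. Let $f(S,Z)$ be the fraction of nodes ever activated, and let $F(S,\theta)=\mathbb E_\theta f(S,Z)$. The expected spread is $nF(S,\theta)$, a polynomial in $\theta$.

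**Oracle.** Let $\mathcal S$ be the family of sets of at most $k\ge1$ nodes. A standard $(\alpha,q)$-oracle takes a valid $\theta$ and returns some $S\in\mathcal S$. Conditionally on everything before the call, it *succeeds* with probability at least $q$, meaning that $F(S,\theta)\ge\alpha\max_{S'\in\mathcal S}F(S',\theta)$.

**Learning.** An unknown valid $\theta^*$ is fixed. In round $t$, the learner picks $S_t\in\mathcal S$ and sees the activation times in a fresh cascade. With $S^*$ optimal for $\theta^*$, the regret is
$$R_\alpha(T)=n\sum_{t=1}^T\big(\alpha F(S^*,\theta^*)-F(S_t,\theta^*)\big).$$
This is at least the $\alpha q$-scaled regret used in [7, 8].

## 4 Algorithm

ProLin (Probe and Linearize) partitions the edges into blocks.

- For IC, there is one block $E$. Set $B=1$ and $M=\max\{m,n\}$.
- For LT, the blocks are the nonempty sets $E_v$. Set $B=n$ and $M=n^2$.

Let $D=M/B$. In both models there are at most $B$ blocks, each has at most $D$ edges, and $B\le n\le D$. A subscript $b$ restricts a vector to block $b$. For $\delta\le1/2$ and a large absolute constant $C$, put
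$$\iota=\log\frac{MT}{q\delta},\qquad N=\Big\lceil M\sqrt{T/n}\Big\rceil,\qquad \rho=C\iota^3\sqrt D,\qquad K=\Big\lceil\frac7q\log\frac{5T}\delta\Big\rceil .$$

> **Algorithm 1: ProLin** (stop after $T$ rounds)
>
> 1. Play each single seed $N$ times. Compute the pilot model $\theta^0$, the form $Q$ in (1), and the surrogate $L$ in (2).
> 2. Repeat the following phase.
>    - (a) Compute $\Lambda$ and $\hat x$ by (3), and draw the candidates $x^{i,j}$ by (4).
>    - (b) Call the oracle on each repaired vector $\theta[x^{i,j}]$, obtaining $S^{i,j}$.
>    - (c) Let $S$ be the set $S^{i,j}$ with the largest $L(S^{i,j},x^{i,j})$.
>    - (d) Play $S$ for $\lceil\|g(S)\|_{\Lambda^{-1}}^{-2}\rceil$ rounds, or until the end if $g(S)=0$. Record the responses.

**Pilot model.** For $e=(u,v)$, let $X_e$ count the plays of $\{u\}$ in which $v$ is activated at step 1. Put $\bar\theta_e=(X_e+1)/(N+2)$.

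- For IC, set $\theta^0=\bar\theta$, $\omega_e=\theta^0_e(1-\theta^0_e)$ and $c_b=\infty$.
- For LT, let $z_b=\max\{1,\mathbf 1^\top\bar\theta_b+1/N\}$. Set $\theta^0_b=\bar\theta_b/z_b$, $\omega_e=\theta_e^0$ and $c_b=1-\mathbf 1^\top\theta^0_b$. Note that $c_b\ge1/(nN)$.

Every latent variable has full support under $\theta^0$. The remaining unknown is $\Delta=\theta^*-\theta^0$. We measure a displacement $x\in\mathbb R^E$ by
$$Q(x)=\sum_bQ_b(x_b),\qquad Q_b(x_b)=\sum_{e\in b}\frac{x_e^2}{\omega_e}+\mathbb I\{\mathrm{LT}\}\,n(\mathbf 1^\top x_b)^2. \tag{1}$$
We also write $Q_b$ for the matrix of this form. It satisfies $Q_b\succeq I$.

**Repair.** Call $x$ *admissible* if $\mathbf 1^\top x_b\le c_b$ for all $b$. For such $x$, we turn $\theta^0+x$ into a valid vector $\theta[x]$. For IC, clip each coordinate to $[0,1]$. For LT, set negative coordinates to zero, then normalize each block whose sum exceeds one. The vector $\Delta$ is admissible, and $\theta[\Delta]=\theta^*$.

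**Linear surrogate.** Simulate $\lceil CN^2(n+\iota)\rceil$ independent copies of $Z$ under $\theta^0$ and keep them fixed. Let $\hat F(S)$ be the sample mean of $f(S,Z)$. Let $g_e(S)$ be the sample mean of the difference in $f(S,Z)$ between forcing $Z_e=1$ and forcing $Z_e=0$. For LT and $e\in E_v$, force $Z_v=e$ and $Z_v=\varnothing$ instead. These are unbiased estimates of $F(S,\theta^0)$ and $\partial_eF(S,\theta^0)$, computed only for the sets encountered. Put
$$L(S,x)=\hat F(S)+g(S)^\top x. \tag{2}$$

**Responses.** Each cascade yields one number $y_b$ per block. For IC, let $y=f(S,Z)-f(S,Z')$, where $Z'$ is freshly simulated under $\theta^0$.

For LT, view the cascade as a sequence of queries. At step $\tau$, go through the inactive nodes $v$ in a fixed order. Let $J\subseteq E_v$ contain the edges whose tails were activated at step $\tau-1$. If $J$ is nonempty, ask whether $Z_v\in J$. Node-level feedback reveals all these queries and their answers $a_i\in\{0,1\}$.

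Let $h_i$ be the probability under $\theta^0$ that $a_i=1$, given the earlier answers. For $a\in\{0,1\}$, simulate $Z^{i,a}$ under $\theta^0$ given the earlier answers and $a_i=a$. This is easy, because the conditioning restricts each $Z_v$ separately. The response for block $E_v$ is
$$y_v=\sum_{i:\ \text{query } i\text{ is about }v}(a_i-h_i)\big(f(S,Z^{i,1})-f(S,Z^{i,0})\big).$$

**Regression.** Summing over the past rounds $t$ after probing, let
$$\Lambda_b=NQ_b+\sum_tg_b(S_t)g_b(S_t)^\top,\qquad \hat x_b=\Lambda_b^{-1}\sum_tg_b(S_t)\,y_{t,b}. \tag{3}$$
Let $\Lambda$ be block diagonal with blocks $\Lambda_b$.

**Optimistic candidates.** Probing determines an LT block sum only to accuracy about $N^{-1/2}$. Violating its constraint would therefore be too costly to repair. We use noise that preserves block sums, together with moves that decrease one sum at a time. Let
$$d_b=\frac{\Lambda_b^{-1}\mathbf 1}{\|\mathbf 1\|_{\Lambda_b^{-1}}},\qquad \kappa_b=\min\Big\{\rho,\frac{c_b-\mathbf 1^\top\hat x_b}{\|\mathbf 1\|_{\Lambda_b^{-1}}}\Big\},\qquad \bar x_b=\hat x_b+\kappa_bd_b.$$
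Extend each $d_b$ by zeros to $\mathbb R^E$, and put $d_0=0$. Draw independent centered Gaussian vectors $\zeta^1,\dots,\zeta^K$ whose covariance is block diagonal with blocks $\Lambda_b^{-1}-d_bd_b^\top$. For $i\le K$, and for $j$ equal to $0$ or a block, set
$$x^{i,j}=\bar x+\rho\sqrt B\,\zeta^i-2B\rho\,d_j. \tag{4}$$
Every candidate is admissible, since $\mathbf 1^\top\bar x_b\le c_b$, $\mathbf 1^\top\zeta^i_b=0$ and $\mathbf 1^\top d_b>0$.

## 5 Theoretical Analysis

**Theorem 5.1 (Main result).** *Under IC or LT, for every valid $\theta^*$ and every standard $(\alpha,q)$-oracle, with probability at least $1-\delta$,*
$$R_\alpha(T)\lesssim n^{3/2}M\sqrt T\,\iota^7\le n^{7/2}\sqrt T\,\iota^7 .$$
*ProLin makes $O(BM\iota^2/q)$ oracle calls. Its other work consists of $\mathrm{poly}(n,T,1/q,\log(1/\delta))$ arithmetic operations and random draws.*

**Proposition 5.2 (Lower bound).** *For $n\ge5$, $k=1$ and $\alpha=1$, every algorithm has worst-case expected regret $\Omega(n\sqrt T)$ in both models.*

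**Discussion and comparison.** Taking $\delta=1/(2T)$ gives the same rate in expectation, so the exponent of $T$ is optimal. In the worst case over graphs, our bound removes $1/\gamma$ from [8] and improves the LT row of Table 1 by a factor of $n$. The graph-dependent pair-oracle bounds can be smaller on sparse graphs. We do not claim that our dependence on $n$ is optimal.

**Remark 1.** If the benchmark ratio is strictly below the oracle's ratio, the slack absorbs estimation error and explore-then-commit already suffices. Theorem 5.1 needs no slack. It holds for the best ratio the oracle achieves, including $\alpha=1$.

The IC proof uses no property of cascades, which gives the following extension.

**Corollary 5.3.** *Let $Z$ have $m$ independent Bernoulli coordinates with unknown means, and let $f(S,Z)\in[0,1]$ be any known reward. Suppose that playing $S$ reveals $f(S,Z)$ for a fresh $Z$. Suppose also that there are at most $2^n$ actions, and that each coordinate of $Z$ is revealed by one of at most $n$ known probe actions. Then any standard $(\alpha,q)$-oracle yields $\alpha$-regret $\tilde O(\max\{m,n\}\sqrt{nT})$.*

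### 5.1 Proof Sketch of Theorem 5.1

Appendix A.1 shows that we may assume $nN<T$ and $N\ge\max\{M^2,\iota^2\}$. We first bound the error of the pilot model.

**Lemma 5.4 (Pilot accuracy).** *With probability at least $1-\delta/5$, $Q_b(\Delta_b)\lesssim D\iota^2/N$ for all $b$. In particular, $Q(\Delta)\lesssim M\iota^2/N$.*

The next lemma is the central step.

**Lemma 5.5 (Linearization and repair).** *Let $|\phi|\le1$ and $\Phi(\theta)=\mathbb E_\theta\phi(Z)$. For every admissible $x$,*
$$\big|\Phi(\theta[x])-\Phi(\theta^0)-\nabla\Phi(\theta^0)^\top x\big|\le49\,Q(x).$$

The constant does not depend on the graph or on the length of the cascade. The variance weights in $Q$ are essential. With Hoeffding widths, clipping a weight near zero could cost $N^{-1/2}$ per round, which leads to $T^{2/3}$ regret. With variance-weighted widths, it costs order $1/N$.

**Lemma 5.6 (Responses).** *For every $S$ and $b$, we have $|y_b|\lesssim\iota$ and $\big|\mathbb E_{\theta^*}y_b-\nabla_bF(S,\theta^0)^\top\Delta_b\big|\lesssim\iota\,Q(\Delta)$.*

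Thus the rounds after probing form a linear bandit with small misspecification. The last lemma shows that our candidates are optimistic and close to the truth.

**Lemma 5.7 (Candidates).** *With probability at least $1-\delta$, the conclusion of Lemma 5.4 and all of the following hold.*

- *(a) For every $S$ and admissible $x$, $|F(S,\theta[x])-L(S,x)|\lesssim Q(x)+1/N$.*
- *(b) In every phase, some candidate $x'$ has $L(S^*,x')\ge L(S^*,\Delta)$ and a successful oracle call.*
- *(c) In every phase, every candidate $x$ and every $S$ satisfy*
$$Q(x)\lesssim\iota^7M^2/N,\qquad |g(S)^\top(x-\Delta)|\lesssim\iota^{7/2}\sqrt{nM}\,\|g(S)\|_{\Lambda^{-1}}.$$

The normalized regret $R_\alpha(T)/n$ now has three parts: probing costs $nN$, linearization costs $\tilde O(TM^2/N)$, and the rest is the sum of the widths in (c). Each part is $\tilde O(M\sqrt{nT})$.

## 6 Conclusion and Future Work

A standard offline oracle suffices for $\tilde O(\sqrt T)$ regret in OIM with node-level feedback, under both IC and LT and for arbitrary weights. Two questions remain. The first is the best dependence on $n$ attainable with a black-box oracle. The second is whether, for LT, cascade sizes alone suffice after probing.

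## Appendix A: Detailed Proofs

### A.1 Preliminary Reductions

The regret is always at most $nT$. If $nN\ge T$, then $nT\le n^2N\le2n^{3/2}M\sqrt T$. If $N<\iota^2$, then $\sqrt T\le N<\iota^2$, so $nT\le n\sqrt T\iota^2$. The regret bound holds in both cases.

Whenever $nN<T$, we have $\sqrt{T/n}>M$, and hence $N\ge M^2\ge n^2$.

### A.2 Proof of Lemma 5.4

In both models $X_e\sim\mathrm{Bin}(N,\theta^*_e)$, and $|\bar\theta_e-X_e/N|\le1/N$. By Bernstein's inequality, with probability at least $1-\delta/10$, all edges satisfy
$$|\bar\theta_e-\theta^*_e|\lesssim\sqrt{\theta^*_e(1-\theta_e^*)\iota/N}+\iota/N .$$
Substitute $\theta^*_e(1-\theta^*_e)\le\bar\theta_e(1-\bar\theta_e)+|\bar\theta_e-\theta^*_e|$ and solve for the error. This gives the same bound with $\bar\theta_e$ in place of $\theta^*_e$ on the right. Since $\bar\theta_e(1-\bar\theta_e)\gtrsim1/N$,
$$(\bar\theta_e-\theta^*_e)^2\lesssim\bar\theta_e(1-\bar\theta_e)\,\iota^2/N. \tag{5}$$
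Summing over edges proves the IC case.

For LT, the counts in one block come from different seeds, so they are independent. Their sum has variance at most $N$. Bernstein's inequality and $n/N\le N^{-1/2}$ give
$$|\mathbf 1^\top(\bar\theta_b-\theta^*_b)|\lesssim\iota/\sqrt N$$
for all $b$, with probability at least $1-\delta/10$. As $\mathbf 1^\top\theta^*_b\le1$, we get $0\le z_b-1\lesssim\iota/\sqrt N\le1$.

Now $\Delta_b=(\theta^*_b-\bar\theta_b)+(z_b-1)\theta^0_b$. Therefore $n(\mathbf 1^\top\Delta_b)^2\lesssim n\iota^2/N$, and by (5),
$$\sum_{e\in b}\frac{\Delta_e^2}{\theta^0_e}\le2z_b\sum_{e\in b}\frac{(\bar\theta_e-\theta_e^*)^2}{\bar\theta_e}+2(z_b-1)^2\lesssim\frac{n\iota^2}N.\qquad\blacksquare$$

### A.3 Proof of Lemma 5.5

We first prove a general inequality.

**Lemma A.1.** *Let $P=\bigotimes_jP_j$ be a finite product of full-support distributions on finite sets. Let $\mu_j,\nu_j$ be signed measures of total mass zero. Put*
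$$r^2=\sum_j\sum_z\frac{\mu_j(z)^2}{P_j(z)},\qquad s=\sum_j\|\nu_j\|_1,\qquad \Gamma=\sum_j(\mu_j+\nu_j)\otimes P_{-j},$$
*where $P_{-j}$ is the product of the other factors. Then $\|\Gamma\|_1\le r+s$. If every $P_j+\mu_j+\nu_j$ is a probability distribution, their product $P'$ satisfies*
$$\|P'-P-\Gamma\|_1\le3(r+s)^2 .$$

*Proof.* Under $P$, the variables $\eta_j=\mu_j(Z_j)/P_j(Z_j)$ are independent and centered, with total variance $r^2$. Hence $\mathbb E|\sum_j\eta_j|\le r$, which gives the first claim. If $r+s>1$, the second claim follows from $\|P'-P\|_1\le2$.

Assume $r+s\le1$. The products $\eta_A=\prod_{j\in A}\eta_j$ are orthogonal, and $\sum_{|A|=i}\mathbb E\eta_A^2\le r^{2i}/i!$. So for any index set $I$ and $\ell\in\{0,1,2\}$,
$$\mathbb E\Big|\sum_{A\subseteq I,\ |A|\ge\ell}\eta_A\Big|\le\Big(\sum_{i\ge\ell}\frac{r^{2i}}{i!}\Big)^{1/2}\le2r^\ell. \tag{6}$$

Expand $P'=\bigotimes_j\big((P_j+\mu_j)+\nu_j\big)$ by the number of $\nu$ factors, and apply (6) with $\ell=2,1,0$ in turn.

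- The term with no such factor is within $2r^2$ of $P+\sum_j\mu_j\otimes P_{-j}$.
- The terms with one such factor sum to within $2rs$ of $\sum_j\nu_j\otimes P_{-j}$.
- The remaining terms have total norm at most $2(e^s-1-s)\le2s^2$.

These errors add to at most $2(r+s)^2$. $\blacksquare$

We now prove Lemma 5.5. Write $Q=Q(x)$, and let $p=\theta[x]-\theta^0-x$ be the repair. Clipping changes coordinate $e$ by at most
$$(|x_e|-\omega_e)_+\le\frac{x_e^2}{4\omega_e}.$$
For LT, admissibility implies that normalization removes no more mass than clipping added. Hence $\|p\|_1\le Q/2$ in both models.

Let $P_j$ be the laws of the latent variables under $\theta^0$, and let $\delta_z$ denote a point mass. For IC, take
$$\mu_e=x_e(\delta_1-\delta_0),\qquad \nu_e=p_e(\delta_1-\delta_0).$$
Then $r^2=Q$ and $s\le Q$. For LT, write $s_v=\sum_{e\in E_v}x_e$ and take
$$\mu_v=\sum_{e\in E_v}x_e\delta_e-s_vP_v,\qquad \nu_v=s_v(P_v-\delta_\varnothing)+\sum_{e\in E_v}p_e(\delta_e-\delta_\varnothing).$$
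Then $r^2=\sum_ex_e^2/\theta_e^0-\sum_vs_v^2\le Q$. By Cauchy–Schwarz and (1), $s\le2\sum_v|s_v|+Q\le2\sqrt Q+Q$.

In both models, $P'$ is the law of $Z$ under $\theta[x]$, and $\int\phi\,d\Gamma=\nabla\Phi(\theta^0)^\top(x+p)$.

If $Q\le1$, then $r+s\le4\sqrt Q$, and Lemma A.1 bounds the remainder by $48Q$. Since $|\partial_e\Phi(\theta^0)|\le2$, dropping $p$ costs at most $Q$ more.

If $Q>1$, apply the first claim of Lemma A.1 with $p$ replaced by zero. It gives $|\nabla\Phi(\theta^0)^\top x|\le3\sqrt Q$. The quantity to be bounded is then at most $2+3\sqrt Q\le5Q$. $\blacksquare$

### A.4 Proof of Lemma 5.6

For IC, $|y|\le1$ and $\mathbb Ey=F(S,\theta^*)-F(S,\theta^0)$. Apply Lemma 5.5 with $x=\Delta$.

For LT, each node receives at most one positive answer. Over its negative answers, $\prod_i(1-h_i)$ is the probability under $\theta^0$ that $Z_v$ avoids all rejected edges. This is at least $\mathbb P_{\theta^0}(Z_v=\varnothing)\ge1/(nN)$. Using $h\le-\log(1-h)$, we get $|y_v|\le1+\log(nN)\lesssim\iota$.

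Let $Y_v(Z)$ be the mean of $y_v$ over the simulations. Let $\mathcal F_i$ be generated by the first $i$ answers, padding the sequence to $m$ queries with empty ones. The $i$-th summand of $Y_v$ is the Doob increment
$$\mathbb E_{\theta^0}[f\mid\mathcal F_i]-\mathbb E_{\theta^0}[f\mid\mathcal F_{i-1}].$$
The node asked about in query $i$ is $\mathcal F_{i-1}$-measurable, and the answers together determine $f$. Therefore
$$\mathbb E_{\theta^0}Y_v=0,\qquad \sum_vY_v=f(S,Z)-F(S,\theta^0). \tag{7}$$

Let $P^*_u$ be the true law of $Z_u$, and put $\eta_u=P_u^*(Z_u)/P_u(Z_u)-1$. The derivative of $\mathbb E_\theta Y_v$ at $\theta^0$ in direction $\Delta$ is $\sum_u\mathbb E_{\theta^0}[Y_v\eta_u]$.

Given any history of answers, the latent variables remain independent. So a query about $v$ does not change the conditional mean of $\eta_u$ for $u\ne v$. It follows that $\mathbb E_{\theta^0}[Y_v\eta_u]=0$ for $u\ne v$. By (7), the derivative equals
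$$\mathbb E_{\theta^0}[Y_v\eta_v]=\mathbb E_{\theta^0}[f\eta_v]=\nabla_vF(S,\theta^0)^\top\Delta_v .$$
Apply Lemma 5.5 with $x=\Delta$ and $\phi=Y_v/(1+\log(nN))$. $\blacksquare$

### A.5 Proof of Lemma 5.7

We use five events, each failing with probability at most $\delta/5$. The first is that of Lemma 5.4.

**Simulation error.** The second event is that $\hat F(S)$ and all $g_e(S)$ are within $1/N$ of their means, for all $S$. It follows from Hoeffding's inequality and a union bound over at most $2^n(m+1)$ quantities. Since $\|x\|_1\le\sqrt{mQ(x)}$ and $m\le N$, the resulting error in $L(S,x)$ is at most
$$(1+\|x\|_1)/N\le Q(x)+2/N.$$
With Lemma 5.5, this proves (a). With Lemmas 5.4 and 5.6, it also gives
$$y_{t,b}=g_b(S_t)^\top\Delta_b+\epsilon_{t,b}+\xi_{t,b},\qquad |\epsilon_{t,b}|\lesssim\iota^3M/N\le\iota^3\sqrt{n/T}.$$
Here $\xi_{t,b}$ is a martingale difference bounded by $O(\iota)$.

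**Confidence sets.** We use the following result [16, Theorem 1]. Let $g_t$ be predictable, let $\xi_t$ be conditionally $R$-sub-Gaussian, and let $V_t=V_0+\sum_{i\le t}g_ig_i^\top$ with $V_0\succ0$. Then with probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{i\le t}\xi_ig_i\Big\|_{V_t^{-1}}^2\le R^2\Big(\log\frac{\det V_t}{\det V_0}+2\log\frac1{\delta'}\Big).$$
The third event is that this holds in every block, with $V_0=NQ_b$ and $\delta'=\delta/(5B)$. Since $\|g(S)\|_2^2\le m\le N$, we have $\Lambda_b\preceq(1+T)NQ_b$, and so
$$\log\frac{\det\Lambda_b}{\det(NQ_b)}\le D\log(1+T). \tag{8}$$
By (3),
$$\Lambda_b(\hat x_b-\Delta_b)=-NQ_b\Delta_b+\sum_t\epsilon_{t,b}\,g_b(S_t)+\sum_t\xi_{t,b}\,g_b(S_t).$$
We bound the three terms in the $\Lambda_b^{-1}$-norm.

- The first is at most $\sqrt{NQ_b(\Delta_b)}\lesssim\iota\sqrt D$.
- The second is at most $(\sum_t\epsilon_{t,b}^2)^{1/2}\lesssim\iota^3\sqrt n$, because $\Lambda_b$ dominates the Gram matrix.
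- The third is $O(\iota^{3/2}\sqrt D)$ by (8).

For $C$ large enough, it follows that
$$\|\hat x_b-\Delta_b\|_{\Lambda_b}\le\rho\quad\text{in every block and phase.} \tag{9}$$

**Optimism.** Each $d_b$ has unit $\Lambda_b$-norm. Write $\Delta_b-\hat x_b=\kappa_b^*d_b+o_b$, with $o_b$ orthogonal to $d_b$ in the $\Lambda_b$ inner product. Then
$$\kappa^*_b=\mathbf 1^\top(\Delta_b-\hat x_b)/\|\mathbf 1\|_{\Lambda_b^{-1}}.$$
By (9) and the admissibility of $\Delta$, we have $-\rho\le\kappa_b^*\le\kappa_b\le\rho$ and $\|o_b\|_{\Lambda_b}\le\rho$. Thus
$$\Delta=\bar x-\sum_b\lambda_bd_b+o,\qquad \lambda_b=\kappa_b-\kappa^*_b\in[0,2\rho],\qquad \|o\|_\Lambda\le\rho\sqrt B. \tag{10}$$

Let $g^*=g(S^*)$. Let $j^*$ maximize $-g^{*\top}d_j$, including the choice $j=0$. Then
$$-\sum_b\lambda_b\,g^{*\top}d_b\le-2B\rho\,g^{*\top}d_{j^*}.$$

Let $\Pi$ be the orthogonal projector onto the complement of the vectors $\Lambda^{1/2}d_b$. Each $\zeta^i$ has covariance $\Lambda^{-1/2}\Pi\Lambda^{-1/2}$. So $g^{*\top}\zeta^i$ has standard deviation $w_*=\|\Pi\Lambda^{-1/2}g^*\|_2$. Since $\Pi\Lambda^{1/2}o=\Lambda^{1/2}o$, we also have $g^{*\top}o\le\rho\sqrt B\,w_*$. Comparing (4) with (10),
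$$g^{*\top}\zeta^i\ge w_*\quad\Longrightarrow\quad g^{*\top}x^{i,j^*}\ge g^{*\top}\Delta .$$

Given the past, trial $i$ has $g^{*\top}\zeta^i\ge w_*$ and a successful call on $x^{i,j^*}$ with probability at least $0.15q$. All $K$ trials fail with probability at most $\delta/(5T)$. The fourth event is that this happens in none of the at most $T$ phases. This proves (b).

**Closeness.** The fifth event is that all of the at most $TK$ Gaussian draws satisfy
$$\|\zeta\|_\Lambda^2\lesssim M\iota,\qquad |g(S)^\top\zeta|\lesssim\sqrt{n\iota}\,\|g(S)\|_{\Lambda^{-1}}\quad\text{for all }S.$$
It follows from Gaussian tail bounds and a union bound over at most $2^n$ sets. By (4) and (10),
$$x^{i,j}-\Delta=\Big(\sum_b\lambda_bd_b-o-2B\rho\,d_j\Big)+\rho\sqrt B\,\zeta^i .$$
The bracket has $\Lambda$-norm at most $5B\rho\le5\sqrt n\,\rho\sqrt B$, and $\rho\sqrt B=C\iota^3\sqrt M$. This gives the second bound in (c), as well as $\|x^{i,j}-\Delta\|_\Lambda^2\lesssim\iota^7M^2$. The first bound follows from
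$$Q(x)\le2Q(\Delta)+2\|x-\Delta\|^2_\Lambda/N.\qquad\blacksquare$$

### A.6 Proof of Theorem 5.1 and Corollary 5.3

Work on the event of Lemma 5.7, and put $\varepsilon=\iota^7M^2/N$. Fix a phase. Let $(S,x)$ be the selected pair, and let $S'$ be the oracle's answer for the candidate $x'$ in part (b). By parts (a) and (c), each exchange of $F$ and $L$ below costs $O(\varepsilon)$:
$$
\begin{aligned}
\alpha F(S^*,\theta^*)&\le\alpha L(S^*,\Delta)+O(\varepsilon)\le\alpha L(S^*,x')+O(\varepsilon)\\
&\le\alpha F(S^*,\theta[x'])+O(\varepsilon)\le F(S',\theta[x'])+O(\varepsilon)\\
&\le L(S',x')+O(\varepsilon)\le L(S,x)+O(\varepsilon)\\
&\le F(S,\theta^*)+g(S)^\top(x-\Delta)+O(\varepsilon).
\end{aligned}
$$

Let $w=\|g(S)\|_{\Lambda^{-1}}$, and let $H$ be the length of the phase. Since $w^2\le m/N\le1$, we have $Hw^2\le2$. A completed phase multiplies $\det\Lambda$ by
$$\prod_b\big(1+H\|g_b(S)\|^2_{\Lambda_b^{-1}}\big)\ge1+Hw^2\ge2 .$$
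By (8), there are at most $1+M\log_2(1+T)$ phases. Each makes at most $(B+1)K$ oracle calls, which gives the stated count. The remaining steps are simulations, graph searches and linear algebra of polynomial size.

By Cauchy–Schwarz,
$$\sum_{\text{phases}}Hw\le\sum_{\text{phases}}\sqrt{2H}\lesssim\sqrt{MT\iota}.$$
Adding the probing rounds and using part (c),
$$\frac{R_\alpha(T)}n\lesssim nN+T\varepsilon+\iota^{7/2}\sqrt{nM}\sqrt{MT\iota}\lesssim\iota^7M\sqrt{nT}.$$
This proves the theorem.

The IC argument used only the independence of the $Z_e$, the bound $f\in[0,1]$, the $n$ probes and the count $|\mathcal S|\le2^n$. This proves the corollary. $\blacksquare$

### A.7 Proof of Proposition 5.2

Take two nodes $u,u'$ and three disjoint out-stars, each with $\ell=\lfloor(n-2)/3\rfloor$ nodes and edges of weight one. Leave any other nodes isolated. Join $u$ and $u'$ to the three centers, and let $\epsilon=1/(10\sqrt T)$. In the first instance, the edges from $u$ have weight $0.4+\epsilon$ and those from $u'$ have weight $0.4$. In the second, the weights are swapped. Both instances are valid for IC and LT.

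Every choice other than the better of $\{u\}$ and $\{u'\}$ loses at least $3\ell\epsilon$. The KL divergence between the instances is at most $3\epsilon^2/0.24$ per round, hence at most $1/8$ in total. By Pinsker's inequality, the expected numbers of plays of $\{u\}$ differ by at most $T/4$. The two expected regrets therefore sum to at least $3\ell\epsilon\cdot3T/4=\Omega(n\sqrt T)$. $\blacksquare$
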